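# The limits of one-pass quantum circuit simulation with one qubit too few

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much memory is needed to simulate a very deep circuit of $Q$ qubits and $G$ Haar-random two-qubit gates, when the gates are read once and only the memory carried between gates is counted. With $Q$ qubits, no classical memory is needed to sample the output. With no qubits and free randomness, a low precision state vector of $(2^Q-1)\log_2G+O(2^Q)$ bits gives constant accuracy. We prove that a simulator with $Q-1$ qubits still needs $(2^Q-1)[\log_2G-O(Q+\log\log G)]$ classical bits, even to reach a constant linear cross-entropy score. Thus, when $\log G\gg Q$, a quantum memory that is one qubit too small saves only a vanishing fraction of the classical memory. For $Q\ge6$, a second bound covers every depth. For purely classical simulators and $G\ge2^Q$, we find the number of bits per amplitude to within $O(\log\log G)$. The lower bounds are unconditional and assume nothing about the storage format.

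## I. Introduction

A Schrödinger simulation of $Q$ qubits stores $N=2^Q$ amplitudes and rounds them as the gates are applied. Betelu [1] modeled the growth of the rounding errors for a logarithmic format. In his model, $G$ gates at fixed accuracy call for about $\log_2G$ bits per amplitude. He asked whether another format can use less storage.

Here we study this question for every simulator that processes the gates in order. The simulator need not store amplitudes, it may keep part of its data in a quantum register, and it only has to produce a weakly correlated sample. For very deep random circuits, none of these freedoms changes the leading term until the quantum register can hold the entire state.

### A. The model

Throughout, $Q\ge2$, $G\ge2$, $\log$ has base 2, and $c,C$ denote positive absolute constants. The exact state after $t$ gates is $\psi_t=g_t\cdots g_1|0\rangle$.

A *one-pass simulator with $S$ bits and $q$ qubits* receives classical descriptions of $g_1,\dots,g_G$ in order. At each gate it may apply any quantum operation to its memory. The operation can depend measurably on the gate, on its position, and on a random string independent of the circuit. Time, scratch space within a step, and the random string are free.

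After the last gate, the simulator measures its memory and prints a unit vector $\hat\psi$. For $0<\chi\le1$, we say that it *reaches score $\chi$* if
$$N\,\mathbb E|\langle\hat\psi,\psi_G\rangle|^2-1\ge\chi. \tag{1}$$
Fidelity $2/N$ already gives score 1. If $\hat\psi$ is a computational basis vector, the simulator is a sampler and the left side is its linear cross-entropy score.

The gates are independent and identically distributed, with *spectral gap* $\gamma>0$. This means that, for all $k$,
$$\big\|\mathbb E\,g^{\otimes k}\otimes\bar g^{\otimes k}-\mathbb E_{\rm Haar}U^{\otimes k}\otimes\bar U^{\otimes k}\big\|_{\rm op}\le1-\gamma. \tag{2}$$
In a *random two-qubit circuit*, each gate is Haar random on a uniformly chosen bond of a chain. Baer and Haah proved that (2) then holds with $\gamma\ge c/Q$ [2, Theorem 1.3(3) and Lemma 1.24]; see also [3]. Averaging over orderings of the chain gives the same bound for all-to-all connectivity.

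### B. Results

**Theorem 1.** *Let $q<Q$. A one-pass simulator that reaches score $\chi$ on $G$ gates with gap $\gamma$ has*
$$S\ge(N-1)\log G-CN\log\frac{N\log(2G)}{\gamma\chi}.$$

To see that this is sharp, let $S^*$ be the least number of bits with which a one-pass sampler reaches score $1/4$ on random two-qubit circuits. By (2), ideal sampling scores at least $\frac{N-1}{N+1}-N^2(1-\gamma)^G$, which is at least $1/2$ for $G\ge CQ^2$. For such $G$, Theorem 1 and the format of Section II, used with $\varepsilon=1/2$, give
$$S^*=\begin{cases}(2^Q-1)\,[\log G+O(Q+\log\log G)],&0\le q\le Q-1,\\[2pt] 0,&q\ge Q.\end{cases} \tag{3}$$

Theorem 1 is informative only when $G$ exceeds a power of $N$. The next two results also cover shorter circuits.

**Theorem 2.** *Let $Q\ge6$ and $q<Q$. A one-pass simulator that reaches score $\chi$ on $G$ gates with gap $\gamma$ has*
$$S+2Q\ge cN\log\Big(1+\frac{c\gamma G}{NQ\log(N/\chi)}\Big).$$

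**Theorem 3.** *A classical simulator ($q=0$) with $S\ge1$ bits that reads the same $G$ gates with gap $\gamma$ in $p$ passes and reaches score $\chi$ has*
$$pS\ge(N-1)\log\Big(1+\frac{c\gamma G}{N\log(N/\chi)\log G}\Big).$$

Compressed state vectors have been tested in [4], [5]. The closest lower bounds are those of Montanaro [6] and Kretschmer et al. [7], who showed that a single classical message replacing $Q$ qubits in a sampling task needs $\Omega(N)$ bits. The task in [7] is scored by linear cross-entropy. A single message never needs more than $O(N)$ bits at constant accuracy, so those arguments cannot give the factor $\log G$. Classical costs that grow with the number of steps were found for commuting rotations in [8], [9].

For storing a known state once, qubits can be traded for bits [10]. For example, a random subspace of dimension $N/2$ contains a given state up to infidelity $\delta$ with probability at least $\delta^{N/2}$, so $Q-1$ qubits roughly halve the classical cost. Equation (3) shows that this saving cannot be sustained through a long circuit. Some restriction on access to the gates is necessary, since unlimited rereading allows very little memory [11].

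Section II gives the matching format. Section III estimates how rarely a random unitary carries one matrix close to another. Sections IV and V use these estimates to prove Theorems 3 and 2, and Section VI proves Theorem 1.

## II. Low precision format for the whole state

The format is a random codebook, a standard device from rate–distortion theory.

**Proposition 4.** *Let $0<\varepsilon<1$. For arbitrary gates, a one-pass classical simulator with $S=\lceil(N-1)\log(G/\varepsilon)\rceil+2$ bits can achieve*
$$\mathbb E\,\hat\psi\hat\psi^*=(1-\varepsilon')\psi_G\psi_G^*+\varepsilon'I/N,\qquad 0\le\varepsilon'\le\varepsilon.$$
*For two-qubit gates, it can bring $\mathbb E\,\hat\psi\hat\psi^*$ within trace distance $\varepsilon$ of $\psi_G\psi_G^*$ with*
$$S\le(N-1)\log\Big(1+\frac{CG\log(GQ/\varepsilon)}{N\varepsilon}\Big).$$

*Proof.* To round $\psi$, read a fresh list of $2^S$ independent uniform unit vectors from the random string, and store the index of the one with the largest overlap. Each infidelity has the law of $u^{1/(N-1)}$, with $u$ uniform on $[0,1]$. By concavity, the smallest has mean at most $2^{-S/(N-1)}$.

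By unitary invariance, rounding acts on average as $\psi\psi^*\mapsto(1-\eta)\psi\psi^*+\eta I/N$, where
$$\eta\le\tfrac N{N-1}2^{-S/(N-1)}\le2^{-(S-2)/(N-1)}.$$
This channel commutes with every gate, which proves the first statement.

For the second, describe each gate to accuracy $\varepsilon/2G$ with $b=O(\log(GQ/\varepsilon))$ bits. If $Gb\le N$, store the whole circuit, and note that $Gb\le(N-1)\log(1+3Gb/N)$. Otherwise keep a buffer of $N$ bits and round once every $\lceil N/b\rceil$ gates. There are at most $Gb/N$ roundings, so $(N-1)\log(2Gb/N\varepsilon)+N+3$ bits suffice. ∎

For comparison, the format of [1] with 16 bits per amplitude and $Q=50$ has squared conversion error about $34\cdot2^{-16}$. The codebook saves about five bits per amplitude, although searching it is not practical.

## III. Probability of landing near a stored matrix

Let $W$ be the real space of traceless Hermitian $N\times N$ matrices, let $W_{\mathbb C}=W+iW$, and put $\pi(U)A=UAU^*$. Unmarked norms and inner products are Euclidean (Hilbert–Schmidt).

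Put $\xi_t=\psi_t\psi_t^*-I/N$ and $\hat\xi=\hat\psi\hat\psi^*-I/N$. Both lie in the unit ball of $W$, and (1) becomes
$$\mathbb E\langle\hat\xi,\xi_G\rangle\ge\chi/N. \tag{4}$$
In all the lower bounds we fix a value of the random string for which (4) holds.

### A. One scale

**Lemma 5.** *Let $N\ge2$ be any integer and let $A=(A_1,\dots,A_l)\in W^l$ have norm 1. Define $\mathcal TZ=\sum_i[A_i,[A_i,Z]]$ on $\mathbb C^{N\times N}$, and let $0<n\le4N^2/\operatorname{tr}\mathcal T^2$. For Haar $U$, all $s,\eta>0$ and all $B\in W^l$,*
$$\mathbb E\,e^{-s\|\pi(U)A-A\|^2}\le(1+2s/n)^{-n/2},\qquad \mathbb P(\|\pi(U)A-B\|\le\eta)\le(4\eta)^n.$$
*The following values of $n$ are allowed:*

1. *$n=2N-2$, if $l=1$;*
2. *$n=2k(N-k)$, if $l=1$ and $A_1$ is proportional to the traceless part of a projector of rank $k$;*
3. *$n=5N/2$, if $N\ge40$, $l=2$, and $A_1,A_2$ are orthogonal with equal norms.*

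*Proof.* The operator $\mathcal T$ is positive, has trace $2N$, and satisfies $\langle U,\mathcal TU\rangle=\|\pi(U)A-A\|^2$. Put $\theta=N/n$, $\mathcal T_0=\min(\mathcal T,\theta)$ and $f(U)=\langle U,\mathcal T_0U\rangle$. Since $\min(x,\theta)\ge x-x^2/4\theta$, we have $\operatorname{tr}\mathcal T_0\ge N$.

Let $E_a$ be an orthonormal basis of the Hermitian matrices. Then $\sum_aE_a^2=NI$, and the $E_aU$ form an orthonormal basis of $\mathbb C^{N\times N}$. Differentiating along the curves $e^{itE_a}U$ gives
$$\Delta f=2\operatorname{tr}\mathcal T_0-2Nf\ge2N(1-f),\qquad|\nabla f|^2\le4\|\mathcal T_0U\|^2\le4\theta f.$$
Let $\mathbb E_s$ denote expectation with density proportional to $e^{-sf}$. Integration by parts gives $\mathbb E_s\Delta f=s\,\mathbb E_s|\nabla f|^2$. Hence
$$-\frac{d}{ds}\ln\mathbb Ee^{-sf}=\mathbb E_sf\ge\frac1{1+2s/n},$$
and integrating proves the first inequality.

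If the event in the second inequality contains some $U_0$, then $\|\pi(U_0^*U)A-A\|\le2\eta$ throughout the event. Apply Markov's inequality with $s=n/8\eta^2$.

It remains to check the three values. With $\Sigma=\sum_iA_i^2$, expansion gives
$$\operatorname{tr}\mathcal T^2=2N\operatorname{tr}\Sigma^2+2+4\sum_{i,j}\langle A_i,A_j\rangle^2.$$
Case 1 follows from the classical bound on sample kurtosis [12]: if $N$ real numbers have $\sum a_i=0$ and $\sum a_i^2=1$, then $N\sum a_i^4\le N-2+\frac1{N-1}$. In case 2, $\mathcal T$ is a multiple of a projector of rank $2k(N-k)$.

In case 3, every unit vector $x$ satisfies $2\|A_ix\|^2\le\|A_i\|^2+\langle xx^*,A_i\rangle^2$. Summing and using Bessel's inequality gives $\Sigma\le\frac34I$. Thus $\operatorname{tr}\mathcal T^2\le\frac32N+4$, which is enough for $N\ge40$. ∎

### B. Two scales

**Lemma 6.** *Let $N\ge4$ and $A=A_1+iA_2$, where $A_1,A_2\in W$ are orthogonal and $\|A_1\|\ge\max(1,\|A_2\|)$. For Haar $U$, all $\eta>0$ and all $B\in W_{\mathbb C}$,*
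$$\mathbb P(\|\pi(U)A-B\|\le\eta)\le N^{CN}\eta^{2N-2}\min(1,\eta/\|A_2\|)^{2N-4}.$$

*Proof.* Put $\eta_i=2\eta/\|A_i\|$, so that $\eta_1\le\eta_2$. If $A_2=0$ or $\eta_2\ge N^{-3}$, Lemma 5(1) applied to $A_1$ suffices. Assume $\eta_2<N^{-3}$. After translating $U$ as before, the event implies $\|\pi(U)\hat A_i-\hat A_i\|\le\eta_i$, where $\hat A_i=A_i/\|A_i\|$.

The spectrum of $\hat A_1$ has width at least $N^{-1/2}$, so it has a gap of length at least $N^{-3/2}$. Let $P$ be the spectral projector on one side of this gap, chosen with rank $k\le N/2$. In an eigenbasis of $\hat A_1$ one sees that
$$\|\pi(U)P-P\|=\|[U,P]\|\le N^{3/2}\|[U,\hat A_1]\|\le N^{3/2}\eta_1.$$
By Lemma 5(2), the event $\|\pi(U)P-P\|\le N^{3/2}\eta_1$ has probability at most $(6N^{3/2}\eta_1)^{2k(N-k)}$.

This event is unchanged if $U$ is replaced by $U\operatorname{diag}(V_1,V_2)$, where $V_1,V_2$ are independent Haar unitaries on the range and kernel of $P$. Fix $U$ and average over $V_1,V_2$.

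One of the $\hat A_i$ has squared distance at least $1/2$ from the line through $P-kI/N$. Therefore one of the following parts of it has norm at least $8^{-1/2}$. In each case we bound the probability that the rotated part lands within $\eta_2$ of a prescribed matrix.

- For the traceless part of the first diagonal block, Lemma 5(1) gives $(12\eta_2)^{2k-2}$. This case requires $k\ge2$.
- For the traceless part of the second diagonal block, it gives $(12\eta_2)^{2(N-k)-2}$.
- For the lower left block, condition on $V_1$. Some column has norm at least $(8N)^{-1/2}$, and $V_2$ makes its direction uniform in $\mathbb C^{N-k}$. This gives $(\sqrt{8N}\eta_2)^{2(N-k)-2}$.

All the bases of these powers are below 1. If $k=1$, the total is at most $N^{CN}\eta_1^{2N-2}\eta_2^{2N-4}$. If $k\ge2$, it is at most $N^{CN}\eta_1^{4N-8}\eta_2^2$, which is no larger because $\eta_1\le\eta_2$. ∎

### C. Blocks of gates

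Let $U$ be the product of at least $L$ gates and put $\lambda=(1-\gamma)^L$. By (2), if $\Gamma$ is a direct sum of tensor powers of $\pi$, then
$$|\mathbb E\langle x,\Gamma(U)y\rangle-\mathbb E_{\rm Haar}\langle x,\Gamma(U)y\rangle|\le\lambda\|x\|\|y\|. \tag{5}$$
On a real Euclidean space, $e^{-s\|A-B\|^2}=\langle\phi(A),\phi(B)\rangle$ for the unit vectors
$$\phi(A)=e^{-s\|A\|^2}\bigoplus_{k\ge0}\sqrt{(2s)^k/k!}\;A^{\otimes k}.$$
Thus the mean of $e^{-s\|\pi(U)A-B\|^2}$ differs from its Haar mean by at most $\lambda$.

Haar averaging is an orthogonal projection. Cauchy–Schwarz and Lemma 5(1) therefore give, for unit $A,B\in W$,
$$\mathbb E\,e^{-s\|\pi(U)A-B\|^2}\le\Big(1+\frac s{N-1}\Big)^{-(N-1)}+\lambda. \tag{6}$$
For $A,B$ as in Lemma 6, take $s=\eta^{-2}$ and write the Haar mean as $\int_0^\infty e^{-u}\,\mathbb P_{\rm Haar}(\|\pi(U)A-B\|\le\eta\sqrt u)\,du$. The integration costs a factor of at most $1+(2N)!$. Markov's inequality then gives
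$$\mathbb P(\|\pi(U)A-B\|\le\eta)\le N^{CN}\eta^{2N-2}\min(1,\eta/\|A_2\|)^{2N-4}+e\lambda. \tag{7}$$

## IV. Error accumulation with classical memory

**Lemma 7.** *Let $h\ge1$ and $\lambda\le e^{-2h}$. If an event $\mathcal A$ on the gates of a block has probability at least $e^{-h}$, then*
$$\|\mathbb E[\pi(U)\mid\mathcal A]\|_{\rm op}\le1-ce^{-h/(N-1)}.$$

*Proof.* Put $D=N-1$, and write the norm as $\kappa=\mathbb E[\langle B,\pi(U)A\rangle\mid\mathcal A]$ with unit $A,B\in W$. Jensen's inequality and (6) give
$$e^{-2s(1-\kappa)}\le e^h\big((1+s/D)^{-D}+\lambda\big).$$
Choose $k=\min(h,D)\ge1$ and $s=D(e^{(h+k)/D}-1)\le2ek\,e^{h/D}$. The right side is at most $2e^{-k}$, so $1-\kappa\ge(k-\ln2)/2s\ge ce^{-h/D}$. ∎

*Proof of Theorem 3.* All the coins can be included in the fixed random string, so the simulator is deterministic. Put $h=(pS+1)\ln2$, $L=\lceil4h/\gamma\rceil$ and $T=\lfloor G/L\rfloor$. If $T\ge1$, cut the circuit into $T$ blocks of at least $L$ gates.

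The *transcript* lists the memory at the end of every block in every pass. It determines the output and takes at most $2^{pST}$ values. A circuit has a given transcript exactly when each block carries its $p$ listed entry states to its $p$ listed exit states. This is the usual rectangle property. Given the transcript, the blocks are therefore independent, and block $j$ is conditioned on an event of some probability $e^{-h_j}$.

Transcripts with $\sum_jh_j>hT$ have total probability at most $2^{-T}$. For any other transcript, the $\lceil T/2\rceil$ smallest $h_j$ are at most $2h$ and have mean at most $h$. Apply Lemma 7 to these blocks with $\max(h_j,1)$ in place of $h$. By convexity,
$$\|\mathbb E[\xi_G\mid\text{transcript}]\|\le\exp(-cT2^{-b}),\qquad b=pS/(N-1).$$
Now (4) gives $\chi/N\le2^{-T}+\exp(-cT2^{-b})$, so $T\le C2^b\log(N/\chi)$. Since $G\le(T+1)L$, we obtain, also when $T=0$,
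$$b\,2^b\ge\frac{c\gamma G}{N\log(N/\chi)}.$$
If $2^b\ge G$, the theorem is immediate. Otherwise $b2^b\le3(2^b-1)\log G$, and the theorem follows. ∎

## V. Error accumulation with quantum memory

A quantum register has no transcript on which to condition. Instead we follow the best mean-square estimate of $\xi_t$ that its observables provide. This estimator is due to Personick [13]. Its monotonicity under channels is known [14], and a related sum-of-squares identity is used in [15].

From now on $d=2^q\le N/2$. An *array* is a $d\times d$ matrix with entries in $W_{\mathbb C}$. Ordinary matrices multiply arrays on either side, and $\pi(U)$ acts on each entry. An array is *Hermitian* if its components in an orthonormal basis of $W$ are Hermitian $d\times d$ matrices.

### A. The loss identity

At a given time $t$, let $\omega_m$ be the unnormalized state of the quantum register when the classical register holds $m$. It depends on the gates read so far. Put
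$$\rho_m=\mathbb E\,\omega_m,\qquad\tau_m=\mathbb E[\omega_m\otimes\xi_t].$$
Let $X_m$ be the Hermitian array, supported on the support of $\rho_m$, that solves $\rho_mX_m+X_m\rho_m=2\tau_m$. For every Hermitian array $O$,
$$\langle O,\tau_m\rangle=\operatorname{Re}\langle O\sqrt{\rho_m},X_m\sqrt{\rho_m}\rangle. \tag{8}$$
Define $\Phi_t=\sum_m\|X_m\sqrt{\rho_m}\|^2=\sum_m\langle X_m,\tau_m\rangle$.

Fix a later time $t'$, mark its quantities with primes, and let $U$ be the product of the intervening gates. Given these gates and $m$, the simulator acts through Kraus operators $K$ with $\sum_KK^*K=I$. Each $K$ is labeled by a final classical value $m'$.

**Lemma 8.** *We have $\|X_m\|\le d$, and $X_m\sqrt{\rho_m}=\sqrt{\rho_m}\,\Xi_m$ for an array with $\|\Xi_m\|\le2d$. Moreover $\Phi_0\le1$, $\Phi_G\ge(\chi/N)^2$, and*
$$\Phi_t-\Phi_{t'}=\mathbb E\sum_{m,K}\big\|X'_{m'}K\sqrt{\rho_m}-K\,\pi(U)X_m\sqrt{\rho_m}\big\|^2. \tag{9}$$

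*Proof.* Work in an eigenbasis of $\rho_m$ on its support, with eigenvalues $p_i$. Positivity and Cauchy–Schwarz give $\|(\tau_m)_{ij}\|\le\mathbb E|(\omega_m)_{ij}|\le\sqrt{p_ip_j}$. Thus $(X_m)_{ij}=2(\tau_m)_{ij}/(p_i+p_j)$ has norm at most 1, and $(\Xi_m)_{ij}=\sqrt{p_j/p_i}\,(X_m)_{ij}$ has norm at most 2.

Initially $\Phi_0=\|\xi_0\|^2\le1$. If $E_m$ is the final measurement, put $O_m=\int dE_m\otimes\hat\xi$. By the Kadison–Schwarz inequality, the squares of its components sum to at most $I$. Then (4), (8) and Cauchy–Schwarz give $\chi/N\le\sum_m\langle O_m,\tau_m\rangle\le\sqrt{\Phi_G}$.

The new gates are independent of the old ones, so
$$\rho'_{m'}=\mathbb E\sum K\rho_mK^*,\qquad\tau'_{m'}=\mathbb E\sum K(\pi(U)\tau_m)K^*,$$
where the sums run over pairs $(m,K)$ with label $m'$. Expand the square in (9). The two squared terms sum to $\Phi_{t'}$ and $\Phi_t$. By (8) with $O=\pi(U)^{-1}K^*X'_{m'}K$, the cross terms sum to $-2\sum_{m'}\langle X'_{m'},\tau'_{m'}\rangle=-2\Phi_{t'}$. ∎

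### B. Circuits of any depth

For complex subspaces $R,R'\subset W_{\mathbb C}$ with orthogonal projectors $P_R,P_{R'}$, put $\Theta(U)=\|P_{R'}\pi(U)P_R\|_{\rm op}^2$.

**Lemma 9.** *Let $N\ge64$, let $R,R'$ have dimension at most $N/2$, and let $0<r<1/10$. Then $\mathbb P_{\rm Haar}(\Theta\ge1-r^{12})\le(Cr)^{N/2}$.*

*Proof.* On this event there are a unit $A\in R$ and a $B\in R'$ with $\|B\|\le1$ and $\|\pi(U)A-B\|\le r^6$. Multiply both by a phase so that $\operatorname{tr}A^2\ge0$. Then $A=A_1+iA_2$ with $A_1\perp A_2$ and $\|A_1\|\ge\|A_2\|$. All nets below are chosen inside the sets that they cover.

Suppose first that $\|A_2\|\le r$, so that $\|\operatorname{Im}B\|\le2r$. We have $\|\operatorname{Im}Z\|^2+\|\operatorname{Im}(iZ)\|^2=\|Z\|^2$. Hence, on a complex subspace, at least half of the eigenvalues of the real quadratic form $\|\operatorname{Im}Z\|^2$ are at least $1/2$. So $A$ and $B$ lie within $3r$ of fixed real subspaces of dimension at most $N/2$. Each ranges over a set with a $Cr$-net of size $(C/r)^{N/2}$. Lemma 5(1), applied to the Hermitian parts, bounds this case by $(C/r)^N(Cr)^{2N-2}$.

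Suppose next that $\|A_2\|>r$. Use $r^6$-nets, each of size $(C/r^6)^N$. Rescaling the two parts of a net point to norm $1/\sqrt2$ raises the error to at most $Cr^5$. Lemma 5(3) bounds this case by $(C/r^6)^{2N}(Cr^5)^{5N/2}$. Both bounds are at most $(Cr)^{N/2}$ after increasing $C$. ∎

*Proof of Theorem 2.* Put $h=S+2Q$. By Lemma 9, $\mathbb P_{\rm Haar}(\Theta\ge1-\delta)\le8^{-h}$ for $\delta=c\,2^{-72h/N}$. Let $k=\lceil3h/\delta\rceil$, and choose a block length $L\le CQh/(\gamma\delta)$ for which $\lambda\le8^{-h}d^{-k}$.

For subspaces of dimension at most $d$, the function
$$f(U)=\operatorname{tr}\big[(P_R\,\pi(U)^*P_{R'}\pi(U))^k\big]$$
lies between $\Theta^k$ and $d\Theta^k$. Write the trace using the cyclic shift on $k$ tensor factors. This exhibits $f$ as a matrix coefficient of $\pi^{\otimes2k}$ between vectors of norm at most $d^{k/2}$. By (5),
$$\mathbb Ef\le d\big((1-\delta)^k+8^{-h}\big)+\lambda d^k\le3d\,8^{-h}.$$
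Since $(1-\delta/10)^k\ge2^{-h}$, it follows that $\mathbb P(\Theta>1-\delta/10)\le3d\,4^{-h}$.

Entry $(j,i)$ of the array in (9) has the form $B-\pi(U)A$, where
$$A\in R_{m,i}=\{x^*X_m\sqrt{\rho_m}\,e_i:x\in\mathbb C^d\},\qquad B\in R'_{m',j}=\{e_j^*X'_{m'}y:y\in\mathbb C^d\}.$$
These subspaces have dimension at most $d$ and do not depend on the gates of the block.

Fix $(m,i)$. With probability at least $1-3d^22^S4^{-h}\ge1/2$, we have $\Theta\le1-\delta/10$ for all pairs $(m',j)$. In that case $\|B-\pi(U)A\|^2\ge\frac\delta{10}\|A\|^2$ for every $K$ and $j$. The sum of $\|A\|^2$ over $K,j$ is $\|X_m\sqrt{\rho_m}e_i\|^2$. Summing over $(m,i)$ gives $\Phi_{t+L}\le(1-\delta/20)\Phi_t$.

Lemma 8 now yields
$$G\le\frac{CL}\delta\log(N/\chi)\le\frac{CQh}\gamma\,2^{144h/N}\log(N/\chi).$$
To finish, use $y\,2^{144y}\le2^{146y}-1$ with $y=h/N$. ∎

## VI. The sharp rate for deep circuits

We now prove Theorem 1. The proof rests on a count of parameters. By Lemma 6, matching a Hermitian matrix imposes $2N-2$ conditions, and an independent imaginary part imposes $2N-4$ more. We will show that the quantum register supplies at most $4d-4\le2N-4$ free parameters, and that their range is limited by the size of that imaginary part. The first $2N-2$ conditions must then be paid for with classical bits.

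Put $M=N\log(2G)/(\gamma\chi)$. We write $x\lesssim y$ for $x\le M^Cy$, and $\tilde O(y)$ for a term of norm $\lesssim y$. Set
$$L=\lceil2N\ln G/\gamma\rceil,\qquad J=\lceil\log(N^2G)\rceil,\qquad\epsilon^2=2JL/G.$$
Then $G^{-1}\le\epsilon^2\lesssim G^{-1}$ and $\lambda\le\epsilon^{4N}$. It suffices to prove
$$2^SM^{CN}\epsilon^{2N-2}\ge1. \tag{10}$$
We may assume $\epsilon\le M^{-C_0}$ for a large absolute constant $C_0$. Otherwise $G\lesssim1$ and the theorem is trivial. The implied exponents below do not depend on $C_0$.

### A. A stretch of the circuit with small loss

The circuit contains at least $\epsilon^{-2}$ disjoint stretches of $JL$ gates. On one of them, $\Phi$ drops by at most $\epsilon^2$. Divide this stretch into $J$ blocks with products $U_1,\dots,U_J$.

We define a random trajectory through these blocks. Draw the initial classical value $m_0$ with probability $\operatorname{tr}\rho_{m_0}$, and put $V_0=\sqrt{\rho_{m_0}}/\|\sqrt{\rho_{m_0}}\|$. For block $j$, draw its gates independently of the past. Then draw a Kraus operator $K$ with probability $\|KV_{j-1}\|^2$. Let $m_j$ be its label, and put
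$$K_j=K/\|KV_{j-1}\|,\qquad V_j=K_jV_{j-1}.$$
Write $X_j$ for the estimator belonging to $m_j$ after $j$ blocks, and set
$$Y_j=X_jV_j,\qquad Z_j=V_j\,\pi(U_j\cdots U_1)\Xi_{m_0}.$$
Then $Z_j=K_j\pi(U_j)Z_{j-1}$. Lemma 8 and the identity $\sum_K\|K\|^2=d$ give
$$\mathbb E\|Y_j-Z_j\|^2\le\epsilon^2,\qquad\mathbb E\|Y_J\|^2\ge(\chi/N)^2,\qquad\mathbb E\|K_j\cdots K_{i+1}\|^2\le d\quad(i<j).$$

Since $\|Y_J\|\le d$, we have $\|Y_J\|^2\ge\chi^2/2N^2$ with probability at least $\chi^2/2N^2d^2$. By Markov's inequality, on a subevent $\mathcal G$ of probability $\gtrsim1$ we also have $\|Y_j-Z_j\|\lesssim\epsilon$ for all $j$ and $\|K_j\cdots K_{i+1}\|\lesssim1$ for all $i<j$. On $\mathcal G$, it follows that $1\lesssim\|Z_J\|\lesssim\|Z_j\|$, and hence $\|Y_j\|\gtrsim1$, for every $j$.

Let $X$ be a Hermitian array with $\|X\|\le d$. Call a matrix $V$ *regular for $X$* if
$$\|V\|=1,\qquad\|XV\|\gtrsim1,\qquad XV=V\Xi+\tilde O(\epsilon)\ \text{ for some array with }\|\Xi\|\le2d. \tag{11}$$
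Fix the implied exponents in (11) and (12) so that, on $\mathcal G$, each $V_j$ is regular for $X_j$ and
$$\|K_j\|\lesssim1,\qquad Y_j=K_j\pi(U_j)Y_{j-1}+\tilde O(\epsilon). \tag{12}$$

### B. The scale of a regular state

For $A\in W_{\mathbb C}$, let
$$\alpha(A)=\|A\wedge A^*\|=\big(\|A\|^4-|\operatorname{tr}A^2|^2\big)^{1/2}.$$
Here $\wedge$ is the exterior product on the vector space $W_{\mathbb C}$, so that $\|A\wedge B\|=\|B\|\operatorname{dist}(A,\mathbb CB)$. For regular $V$, put $B(w,v)=w^*XVv$ and define the *scale*
$$r(V)=\epsilon+\max_{\|w\|,\|v\|\le1}\alpha(B(w,v)).$$
It satisfies $\epsilon\le r(V)\le N^2$. Fix a $c$-net $\mathcal D$ of the pairs $(w,v)$ in the unit balls, with $c$ a small absolute constant and $|\mathcal D|\le C^d$.

**Lemma 10.** *Let $V$ be regular for $X$.*

1. *There is a unit $H(V)\in W$ such that $\operatorname{dist}(B(w,v),\mathbb CH(V))\lesssim r(V)$ whenever $\|w\|,\|v\|\le1$.*
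2. *For some $(w,v)\in\mathcal D$, the matrix $B=B(w,v)$ has $|\operatorname{tr}B^2|\gtrsim1$ and $\epsilon+\alpha(B)\gtrsim r(V)$.*

*Proof.* By (11), $\|XV\|^2=\langle V^*XV,\Xi\rangle+\tilde O(\epsilon)$, so $\|V^*XV\|\gtrsim1$. By polarization, there is a unit $v_0$ for which $B_0=B(Vv_0,v_0)$ has norm $\gtrsim1$. This matrix is Hermitian. Put $H(V)=B_0/\|B_0\|$.

The expression $B(w,v)\wedge B(w',v')^*$ is sesquilinear in $(w,w')$ and in $(v,v')$. Polarizing twice bounds its norm on the unit balls by $4r(V)$. In particular $\|B(w,v)\wedge B_0\|\le4r(V)$, which proves part 1.

For part 2, consider $f_1=|\operatorname{tr}B^2|^2$ and $f_2=\epsilon^2+\alpha(B)^2$. These are nonnegative real polynomials of degree at most 8 in $(w,v)$. Their maxima are at least $\|B_0\|^4$ and $r(V)^2/2$.

Restrict to the segment joining their maximizers. Compactness for polynomials of bounded degree in one variable gives $\max(f_1f_2)\ge c\max f_1\max f_2$. On the unit ball of a normed space, a polynomial of bounded degree has Lipschitz constant at most $C$ times its maximum modulus, as one sees by polarizing its homogeneous parts. So $f_1f_2$ reaches half its maximum on $\mathcal D$. At that point each $f_i$ is within a constant factor of its own maximum. ∎

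The next lemma says that a given classical value allows only a few directions $H(V)$.

**Lemma 11.** *For each $X$ and $r\ge\epsilon$, there are at most $d$ complex lines such that every regular $V$ with $r(V)\le r$ has $H(V)$ within distance $\lesssim r$ of one of them.*

*Proof.* We may assume that $r$ is below a sufficiently small fixed power of $1/M$, since otherwise any line works. Write $H=H(V)$. Let $F$ and $\Xi_H$ be the components of $XV$ and $\Xi$ along $H$. They are ordinary $d\times d$ matrices. Lemma 10 and (11) give
$$XV=F\otimes H+\tilde O(r),\qquad F=V\Xi_H+\tilde O(\epsilon),\qquad\|F\|\gtrsim1.$$
Consequently $XF=F\Xi_H\otimes H+\tilde O(r)$. Take a largest column of $F$ and the corresponding columns of $V$ and $F\Xi_H$. After rescaling, we obtain vectors $u,y,z$ with $\|u\|=1$, $\|y\|\lesssim1$ and
$$Xy=u\otimes H+\tilde O(r),\qquad Xu=z\otimes H+\tilde O(r).$$

Let $u',z',H'$ belong to a second such matrix $V'$. Since $X$ is Hermitian, we can evaluate $u'^*Xy$ from either side:
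$$(u'^*u)H=(z'^*y)H'+\tilde O(r).$$
Therefore $|u'^*u|\operatorname{dist}(H,\mathbb CH')\lesssim r$.

If lines $\mathbb CH$ are pairwise separated by $M^Cr$, with $C$ large, their vectors $u$ have pairwise overlaps below $1/d$. Any $d+1$ of these vectors would have a strictly diagonally dominant Gram matrix, which is impossible in $\mathbb C^d$. A maximal separated family of lines proves the lemma. ∎

### C. The cost of one block

Write $r_j=r(V_j)$ when $V_j$ is regular for $X_j$. Let $\mathcal E_j$ be the event that $V_{j-1}$ and $V_j$ are regular, that (12) holds, and that $r_{j-1}\le2r_j$.

**Lemma 12.** $\mathbb P(\mathcal E_j)\le2^SM^{CN}\epsilon^{2N-2}$.

*Proof.* Condition on the trajectory through block $j-1$, with $V_{j-1}$ regular. The distribution of $U_j$ is unaffected. We take a union bound over:

- the value $m_j$, which determines $X_j$;
- the number $r=2^i\epsilon$, $i\ge0$, with $r/2<r_j\le r$;
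- the pair $(w,v)\in\mathcal D$ supplied for $V_j$ by Lemma 10;
- the line $\ell'$ near $H(V_j)$ supplied by Lemma 11.

There are at most $2^SM^{CN}$ choices. Fix one. The line $\ell=\mathbb CH(V_{j-1})$ and the subspaces
$$R=\{x^*Y_{j-1}v:x\in\mathbb C^d\},\qquad R'=\{w^*X_jy:y\in\mathbb C^d\}$$
are now fixed, and both subspaces have dimension at most $d$.

On the event in question, put $A=w^*K_jY_{j-1}v\in R$ and $B=w^*Y_jv\in R'$. By (12), Lemmas 10 and 11, and $r_{j-1}\le2r$,
$$\|\pi(U_j)A-B\|\lesssim\epsilon,\qquad\|A\|,\|B\|\lesssim1,\qquad\operatorname{dist}(A,\ell),\operatorname{dist}(B,\ell')\lesssim r,\qquad\epsilon+\alpha(A)\gtrsim r. \tag{13}$$
The last estimate uses $\alpha(A)=\alpha(B)+\tilde O(\epsilon)$. Likewise $\operatorname{tr}A^2=\operatorname{tr}B^2+\tilde O(\epsilon)$, and $|\operatorname{tr}B^2|\gtrsim1$. Divide $A$ and $B$ by nearby square roots of these two traces. This preserves (13) and gives
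$$\operatorname{tr}A^2=\operatorname{tr}B^2=1.$$

We count the matrices $A\in R$ that satisfy this normalization and the conditions in (13) that involve $A$ alone. They have norm at least 1. Their complex lines therefore form a set of diameter $\lesssim r$ in a projective space of real dimension at most $2d-2$. This set has an $\epsilon$-net of size at most $(M^Cr/\epsilon)^{2d-2}$.

If two such matrices satisfy $A'=\zeta A+\tilde O(\epsilon)$, the normalization forces $\zeta=\pm1+\tilde O(\epsilon)$. So the matrices themselves have a $\tilde O(\epsilon)$-net of at most twice that size, which we choose among them. The same count applies to $B$. For one of at most
$$M^{CN}(r/\epsilon)^{4d-4} \tag{14}$$
fixed pairs of net points, we therefore have $\|\pi(U_j)A-B\|\lesssim\epsilon$.

Write a net point as $A=A_1+iA_2$. The normalization says that $A_1\perp A_2$ and $\|A_1\|^2=1+\|A_2\|^2$. Also $\alpha(A)=2\|A_1\|\|A_2\|$, so $\epsilon+\|A_2\|\gtrsim r$. By (7), each fixed pair has probability at most
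$$M^{CN}\epsilon^{2N-2}(\epsilon/r)^{2N-4}. \tag{15}$$
The term $e\lambda$ has been absorbed, because $\lambda\le\epsilon^{4N}$ and $r\lesssim1$.

Finally, $r\ge\epsilon$ and $4d-4\le2N-4$. The product of (14) and (15) is thus at most $M^{CN}\epsilon^{2N-2}$. ∎

*Proof of Theorem 1.* On $\mathcal G$, all the scales lie in $[\epsilon,N^2]$. Since $2^J\epsilon\ge N^2$, they cannot fall by more than a factor 2 in every block. Hence $\mathcal G\subset\bigcup_j\mathcal E_j$, and
$$1\lesssim\mathbb P(\mathcal G)\le J\,2^SM^{CN}\epsilon^{2N-2}.$$
This proves (10). ∎

## VII. Summary and open questions

We bounded the memory that any simulator must carry from gate to gate. The statements below concern random two-qubit circuits, with free computation and randomness.

### A. Main findings

- For one-pass sampling at score $1/4$, and $\log G/Q\to\infty$, the optimal classical memory is $(1+o(1))(2^Q-1)\log G$ for every $q<Q$. It drops to zero at $q=Q$. In this regime, the leading term $\log G$ in the estimate of [1] cannot be improved by any format or by any smaller register of qubits.

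- For $Q\ge6$, $G\le2^Q$ and constant score, a one-pass simulator with $q<Q$ needs $\Omega(G/Q^3)-2Q$ bits. Storing the circuit takes $O(G\log(GQ))$ bits, so the two bounds are within a polynomial factor in $Q$ once $G\gg Q^4$.

- For one-pass classical simulators and $G\ge N$, Proposition 4 and Theorem 3 give
$$\frac S{N-1}=\log\frac GN+O(\log\log G)$$
bits per amplitude. This is sufficient for fidelity $0.99$ and necessary even for fidelity $2/N$. With $p$ passes, the lower bound holds for $pS$.

### B. Open questions

- Theorem 1 loses $O(Q+\log\log G)$ bits per amplitude. Does the sharper classical formula remain valid with $Q-1$ qubits?

- Can a few extra passes reduce the leading term? Theorem 3 allows a factor $1/p$, and our bounds with quantum memory cover only one pass.

- The count in Lemma 12 uses $d\le N/2$. Does the rate $(N-1)\log G$ persist for every register dimension $d<N$?
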